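\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\def\ep{\varepsilon}
\def\sumn{\sum_{i=1}^n}
\def\LL{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{When do bootstrapped $t$-intervals have the right coverage?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X,X_1,X_2,\ldots$ be nondegenerate i.i.d. random variables and let $\mu$ be a real number. Efron's bootstrapped $t$-intervals are known to cover $\mu$ with asymptotically nominal probability when $X$ is in the domain of attraction of the normal law (DAN) and $EX=\mu$. We prove the converse, with no moment or regularity assumption on $X$. Correct limiting coverage at the nominal levels between $95\%$ and $97\%$, for either the equal-tailed or the symmetric interval, already forces $X\in DAN$ and $EX=\mu$. The classical necessary conditions for the bootstrap do not give this, since they concern consistency, and an inconsistent bootstrap can have exact coverage. We also determine the direction of the failure for every law with a finite mean that is attracted to a non-normal stable law. For some $\delta>0$ and all small $\alpha$, the error probability of the equal-tailed interval with nominal error $\alpha$ has upper limit at least $\alpha^{1-\delta}$. The characterization is extended to other bootstrap sample sizes, to finitely many bootstrap samples, and to coverage conditioned on the weights.
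\end{abstract}

\noindent Keywords: Bootstrap-$t$, Coverage Probability, Domain of Attraction of the Normal Law, Self-normalized Large Deviations.

\section{Introduction to the problem and the approach}\label{s1}

The purpose of this paper is to find all distributions for which bootstrapping the Student $t$-statistic produces confidence intervals with asymptotically correct coverage. Mason and Shao \cite{MS} showed that the bootstrapped $t$-statistic is asymptotically standard normal, conditionally on the sample, exactly when the data are in the domain of attraction of the normal law (DAN). Cs\"org\H{o}, Martsynyuk and Nasari \cite{CMN} studied this statistic for larger bootstrap samples, conditioning either on the sample or on the weights, and established the validity of the resulting intervals under conditions that go as far as DAN. We show that the validity of the intervals stops there.

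Throughout, $X,X_1,X_2,\ldots$ are nondegenerate i.i.d. real random variables and $\mu$ is a real number. Unless we say so, $X$ is not assumed to have a mean. Efron's bootstrap sample of size $m_n$ contains $X_i$ exactly $w_i$ times, where $(w_1,\ldots,w_n)$ is multinomial$(m_n;1/n,\ldots,1/n)$ and independent of the data. \emph{Except in Theorem \ref{sizes}, we take $m_n=n$.} Put
$$
\bar X_n=\frac1n\sumn X_i,\qquad S_n^2=\frac1n\sumn (X_i-\bar X_n)^2,
$$
$$
\bar X^*=\frac1{m_n}\sumn w_iX_i,\qquad S^{*2}=\frac1{m_n}\sumn w_i(X_i-\bar X^*)^2 .
$$
The Student pivot and its bootstrapped version (denoted by $T^{**}_{m_n}$ in \cite{CMN}) are
$$
T_n=\frac{\sqrt n(\bar X_n-\mu)}{S_n},\qquad T_n^*=\frac{\sqrt{m_n}(\bar X^*-\bar X_n)}{S^*}.
$$
For $0<u<1$, let $C_u$ and $D_u$ be the smallest $u$-quantiles of $T_n^*$ and $|T_n^*|$, given the sample. Solving
$$
T_n\le C_u,\qquad C_{\alpha/2}<T_n\le C_{1-\alpha/2},\qquad |T_n|\le D_{1-\alpha}
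$$
for $\mu$ gives the one-sided, the equal-tailed and the symmetric bootstrapped $t$-interval. The error probabilities of the last two are
$$
e_{1,n}(\alpha)=1-P(C_{\alpha/2}<T_n\le C_{1-\alpha/2}),\qquad e_{2,n}(\alpha)=P(|T_n|>D_{1-\alpha}).
$$

\begin{remark}
Correct coverage is a weaker requirement than consistency of the bootstrap distribution. For example, random sign changes and Hartigan's \cite{Har} subsample means give exact inference for the center of every continuous symmetric law, however heavy its tails. Cavaliere and Georgiev \cite{CG} give a general theory, with many examples, of bootstraps that have random limit distributions and yet asymptotically correct coverage. The question is whether the bootstrapped $t$-statistic behaves in this way for some $X\notin DAN$.
\end{remark}

Our approach is to study the bootstrap $p$-value on rare samples. In Section \ref{s2} these are samples dominated by $k$ nearly equal observations. On them the $p$-value is exponentially close to a universal Poisson probability, while the samples are only polynomially rare. This is incompatible with a uniform limit, and it leads to the characterization in Theorem \ref{main}. In Section \ref{s3} we use exponentially tilted samples to show that, in the stable case, the equal-tailed interval undercovers (Theorem \ref{under}). Section \ref{s4} deals with intervals computed from $B$ bootstrap samples and with conditioning on the weights. The proofs are collected in Section \ref{s5}.

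\medskip\noindent
\textbf{Notations.} We write $P^*$ and $E^*$ for conditioning on the sample, $P_{X|w}$ for conditioning on the weights, and $\Phi$ for the standard normal distribution function. We set $0/0=0$, and $x/0=\pm\infty$ according to the sign of $x\neq0$. The bootstrap $p$-values are
$$
U_n=P^*(T_n^*<T_n),\qquad p_{1,n}=2\min(U_n,1-U_n),\qquad p_{2,n}=P^*(|T_n^*|\ge|T_n|).
$$
Given the sample, $T_n^*$ takes finitely many values. Hence $\{T_n\le C_u\}=\{U_n<u\}$, and
\begin{equation}\label{pe}
P(p_{s,n}<\alpha)\le e_{s,n}(\alpha)\le P(p_{s,n}\le\alpha),\qquad s=1,2.
\end{equation}

\section{Characterization of correct coverage}\label{s2}

Athreya \cite{Ath} and Knight \cite{Kn} showed that the bootstrapped mean has a random limit distribution in the non-normal stable case. Gin\'e and Zinn \cite{GZ} found necessary conditions for its consistency. Hall \cite{Hall} proved that its conditional law, suitably normalized, converges in probability only in DAN or when the tails are slowly varying, and that otherwise a few extreme observations govern this law. For the $t$-statistic we shall use the following two results.
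\begin{itemize}
\item Gin\'e, G\"otze and Mason \cite{GGM}: $T_n$ converges in distribution to $N(0,1)$ if and only if $X\in DAN$ and $EX=\mu$.
\item Mason and Shao \cite[Theorem 1.1]{MS}: if $m_n/n$ stays in a compact subset of $(0,\infty)$, then $X\in DAN$ if and only if
\begin{equation}\label{ms}
\sup_t|P^*(T_n^*\le t)-\Phi(t)|\to0\quad\text{in probability}.
\end{equation}
\end{itemize}
Mason and Shao also describe the subsequential limit laws of $T_n^*$. Coverage, however, depends on the joint behavior of $T_n$ and the bootstrap distribution. In the next theorem the sufficiency of (a) follows from the two results just quoted. Its necessity is, to our knowledge, new.

\begin{theorem}\label{main}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $X\in DAN$ and $EX=\mu$.
\item[(b)] $P(T_n\le C_u)\to u$ for every $u\in(0,1)$.
\item[(c)] For $s=1$ or for $s=2$, $e_{s,n}(\alpha)\to\alpha$ for every $\alpha\in(0.03,0.05)$.
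\item[(d)] For $s=1$ or for $s=2$, $e_{s,n}(\alpha)\to\alpha$ for all sufficiently small $\alpha>0$.
\end{itemize}
When they hold, $e_{s,n}(\alpha)\to\alpha$ for both values of $s$ and every $\alpha\in(0,1)$.
\end{theorem}

The ranges in (c) and (d) come from a sequence of critical levels that does not depend on $X$. Let $\varphi=(1+\sqrt5)/2$, let $N_k$ be Poisson with mean $k$, and put
$$
\alpha_{1,k}=2P(N_k>\varphi^2k),\qquad
\alpha_{2,k}=P(N_k>\varphi^2k)+P(N_k<\varphi^{-2}k),\qquad k\ge1 .
$$
Both sequences tend to $0$, and $\alpha_{1,2}=0.0331\ldots$, $\alpha_{2,5}=0.0411\ldots$.

\begin{theorem}\label{three}
If (a) of Theorem \ref{main} fails, then at least one of the following holds, for $s=1$ and $s=2$ simultaneously.
\begin{itemize}
\item[(i)] $\limsup_n e_{s,n}(\alpha)=1$ for every $\alpha\in(0,1)$.
\item[(ii)] $p_{s,n}\to\alpha_{s,1}$ in probability.
\item[(iii)] For every $k\ge1$ there is $c_k>0$ such that, for all small $\delta>0$,
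$$
\limsup_{n\to\infty}P(|p_{s,n}-\alpha_{s,k}|\le\delta)\ge c_k\big(\log(1/\delta)\big)^{-2k}.
$$
\end{itemize}
\end{theorem}

\begin{remark}
Alternative (ii) is the counterpart of Hall's slowly varying case. The proof of Theorem \ref{main} shows that the range in (c) can be replaced by any neighborhood of any $\alpha_{s,k}$. Moreover, if (a) fails and $\lim_ne_{s,n}(\alpha)$ exists for every $\alpha$, then this limit is either identically $1$ or not H\"older continuous, of any order, at $\alpha_{s,1}$. Thus no diffeomorphism of the scale of nominal levels can repair the interval, even one chosen with knowledge of the law of $X$.
\end{remark}

Next we allow other bootstrap sample sizes. The case $\theta=\infty$ below contains the regime $m_n/(n\log n)\to\infty$ of Theorem 4.1(b) in \cite{CMN}.

\begin{theorem}\label{sizes}
Let $m_n/n\to\theta\in(0,\infty]$, where $\theta\neq j-\sqrt j$ for $j=2,3,\ldots$. Then (a) and (b) of Theorem \ref{main} are still equivalent.
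\end{theorem}

At the excluded values of $\theta$ our argument meets an asymptotic tie between $T_n^*$ and $T_n$, and we leave these values open.

\section{Undercoverage in the stable domains of attraction}\label{s3}

An interval without exact limiting coverage may still be conservative. One might expect this here, since a bootstrap sample that omits the extreme observations has a small $S^*$, which lengthens the interval. On the other hand, Owen \cite{Owen} observes undercoverage in small-sample simulations with $t_4$ data. The next theorem settles the direction at small levels for all stable domains with a finite mean, whatever the skewness.

\begin{theorem}\label{under}
Let $E|X|<\infty$ and $EX=\mu$, and let $X$ be in the domain of attraction of a stable law of index $\gamma\in[1,2)$. Then there are $\delta,\alpha_0>0$ such that
$$
\limsup_{n\to\infty}e_{1,n}(\alpha)\ge\alpha^{1-\delta},\qquad 0<\alpha<\alpha_0 .
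$$
If $\gamma>1$, the same holds with $\liminf$ in place of $\limsup$.
\end{theorem}

\begin{remark}
If $X$ is symmetric about $\mu$, conditioning on the $|X_i-\mu|$ and applying Hoeffding's inequality gives $\limsup_nP(|T_n|>z)\le2e^{-z^2/2}$ (cf. Efron \cite{Ef}). The ordinary Student interval therefore has limiting error $O(\alpha\sqrt{\log(1/\alpha)})$. For the symmetric laws in Theorem \ref{under}, bootstrapping makes the error larger by a power of $1/\alpha$.
\end{remark}

\begin{remark}
The tilts $e^{py-qy^2}$ in the proof, and the equation that selects one of them, come from Shao's \cite{Shao} determination of the tails of the limit laws of Logan, Mallows, Rice and Shepp \cite{LMRS}. The new step is Lemma \ref{key}. It shows that, for a tilted sample, the bootstrap probability of reaching $T_n$ is exponentially smaller than the probability of drawing such a sample. We do not know whether Theorem \ref{under} holds for every $X\notin DAN$ with a finite mean.
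\end{remark}

\section{Validity of $t$-intervals from $B$ bootstrap samples}\label{s4}

Let $T_n^*(1),\ldots,T_n^*(B)$ be computed from $B$ independent sets of weights, and let $C_u^{(B)}$ be their smallest empirical $u$-quantile. The bounds $T_n\le C_u^{(B)}$ are the ones considered in \cite{CMN}, whose authors also propose holding the weights fixed while the data vary. The domain of validity is the same from each point of view.

\begin{theorem}\label{mc}
Let $B_n\to\infty$. Each of the following is equivalent to (a) of Theorem \ref{main}.
\begin{itemize}
\item[(e)] $P(T_n>\max_{b\le B}T_n^*(b))\to1/(B+1)$ for every sufficiently large fixed $B$.
\item[(f)] $P(T_n\le C_u^{(B_n)})\to u$ for every $u\in(0,1)$.
\item[(g)] $P_{X|w}(T_n\le C_u^{(B_n)})\to u$ in probability, for every $u\in(0,1)$.
\end{itemize}
\end{theorem}

\section{Proofs}\label{s5}

Replacing $X$ by $X-\mu$, we take $\mu=0$. If $y_i=X_i/a$ with $a>0$, then
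\begin{equation}\label{form}
T_n=\frac{\sum y_i}{\sqrt{\sum y_i^2-n^{-1}(\sum y_i)^2}},\qquad
T_n^*=\frac{\sum(w_i-1)y_i}{\sqrt{\sum w_iy_i^2-n^{-1}(\sum w_iy_i)^2}} .
\end{equation}
If $a<0$, both right-hand sides change sign. For any real $z_1,\ldots,z_n$,
\begin{equation}\label{mgf}
E^*\exp\Big(\sum w_iz_i\Big)=\Big(\frac1n\sum e^{z_i}\Big)^n\le\exp\Big(\sum(e^{z_i}-1)\Big).
\end{equation}
We also note that
\begin{equation}\label{pp}
p_{1,n}\le2\min\{P^*(T_n^*\ge T_n),\,P^*(T_n^*\le T_n)\}\le2p_{2,n}.
\end{equation}

The proof of Theorem \ref{three} rests on three lemmas. The first is a deterministic statement about the sample.

\begin{lemma}\label{outliers}
For every $k\ge1$ there are $\eta\in(0,1/4]$ and $K<\infty$ with the following property. Let $0<\ep<\eta$ and $n\ge n_0(k,\ep)$. Suppose that for some $a\ne0$ the numbers $y_i=X_i/a$ satisfy, after relabelling,
\begin{equation}\label{config}
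y_1,\ldots,y_k\in[1-\eta,1],\qquad\Big|\sum_{i>k}y_i\Big|\le\eta,\qquad\sum_{i>k}y_i^2\le\ep^2 .
\end{equation}
Then $|p_{s,n}-\alpha_{s,k}|\le Ke^{-\eta/\ep}$ for $s=1,2$.
\end{lemma}

\subsection*{Proof of Lemma \ref{outliers}}
Let $T$ and $T^*$ be the right-hand sides in (\ref{form}), and put
$$
N=\sum_{i\le k}w_i,\qquad R_1=\sum_{i>k}(w_i-1)y_i,\qquad R_2=\sum_{i>k}w_iy_i^2 .
$$
Since $e^z-1-z\le z^2$ for $|z|\le1$, inequality (\ref{mgf}) gives $E^*e^{\pm R_1/\ep}\le e$, $E^*e^{R_2/\ep^2}\le e^2$ and $E^*e^N\le e^{2k}$. Hence the event $F=\{|R_1|\le\eta,\ R_2\le\eta,\ N\le1/\ep\}$ satisfies
\begin{equation}\label{F}
P^*(F^c)\le(2e+e^2+e^{2k})e^{-\eta/\ep}.
\end{equation}

Take $n$ so large that $(k+1+1/\ep)^2\le\eta n$. On $F$, the numerator of $T^*$ is within $\eta(N+k+1)$ of $N-k$, and its squared denominator is within $\eta(2N+1)$ of $N$. The numerator and the squared denominator of $T$ are within $\eta(2k+1)$ of $k$. Consequently, as $\eta\to0$, we have $T\to\sqrt k$, and on $F$,
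$$
T^*\to\frac{N-k}{\sqrt N}\quad\text{if }1\le N<100k,\qquad T^*\to-\infty\quad\text{if }N=0 .
$$
These limits are uniform in $\ep$, $n$, the sample and the weights. For $N\ge100k$ the same bounds give $T^*\ge\sqrt{N/8}>3\sqrt k$.

The increasing function $x\mapsto(x-k)/\sqrt x$ equals $\pm\sqrt k$ at $x=\varphi^{\pm2}k$, and these two numbers are irrational. We may therefore fix $\eta=\eta(k)$ so small that $T>0$ and, on $F$,
$$
\begin{array}{ll}
T^*>T&\text{if }N>\varphi^2k,\\
|T^*|<T&\text{if }\varphi^{-2}k<N<\varphi^2k,\\
T^*<-T&\text{if }N<\varphi^{-2}k .
\end{array}
$$
The variable $N$ is binomial$(n,k/n)$. For large $n$ its law is within $e^{-\eta/\ep}$ of that of $N_k$ in total variation. Also, $P(N_k>\varphi^2k)\le\varphi^{-2}<1/2$. Together with (\ref{F}), this proves the assertion for either sign of $a$. $\square$

\medskip
For $x>0$ put
$$
G(x)=P(|X|>x),\qquad Q(x)=E\min(X^2/x^2,1),\qquad M(x)=x^{-1}E\big(XI(|X|\le x)\big).
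$$
By L\'evy's criterion (cf. \cite[Section XVII.5]{Fe}), $X\in DAN$ if and only if $G(x)=o(Q(x))$ as $x\to\infty$. Consider the following two conditions.
\begin{itemize}
\item[(A)] There are $r>1$, $c>0$ and $x_j\to\infty$ such that
$$G(x_j/r)-G(x_j)\ge c\big(Q(x_j)+|M(x_j)|\big).$$
\item[(B)] For every $\lambda\ge2$ there are $r>1$, $c>0$ and $x_j\to\infty$ such that
$$G(x_j/r)\ge\lambda G(x_j),\qquad G(x_j/r)\ge cQ(x_j),\qquad|M(x_j)|/Q(x_j)\to\infty.$$
\end{itemize}

\begin{lemma}\label{scales}
If $X\notin DAN$, then $G$ is slowly varying, or (A) holds, or (B) holds.
\end{lemma}

\begin{lemma}\label{drift}
Condition (B) implies (i) of Theorem \ref{three}.
\end{lemma}

\subsection*{Proof of Lemma \ref{scales}}
Since $X\notin DAN$, $G$ is everywhere positive. We distinguish two cases.

Suppose first that, for some $\lambda\ge2$ and $x_0>0$, $G(x)<\lambda G(2\lambda x)$ for all $x\ge x_0$. Iterating this gives
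$$
G(y)\le\lambda(x/y)^\kappa G(x),\qquad x_0\le y\le x,\qquad\kappa=\frac{\log\lambda}{\log2\lambda}<1 .
$$
In particular $xG(x)\to\infty$, and $E\min(|X|/x,1)=x^{-1}\int_0^xG(y)\,dy=O(G(x))$. Thus $Q+|M|=O(G)$. If the monotone function $G$ is not slowly varying, then $\limsup G(x/2)/G(x)>1$, and (A) holds with $r=2$.

In the remaining case, for each $\lambda\ge2$ there are arbitrarily large $x$ with $G(x)\ge\lambda G(2\lambda x)$. Fix $\lambda$. Since $X\notin DAN$, there are $K<\infty$ and arbitrarily large $z$ with $Q(z)\le KG(z)$. For such a $z$ put $z_l=(2\lambda)^lz$, and let $i\ge0$ be the first index with $G(z_i)\ge\lambda G(z_{i+2})$. Such an index exists: if $z_l\le x<z_{l+1}$ and $G(x)\ge\lambda G(2\lambda x)$, then $G(z_l)\ge\lambda G(z_{l+2})$.

For $l<i$ we have $G(z_l)<\lambda G(z_{l+1})$. Since $Q(z_{l+1})\le(2\lambda)^{-2}Q(z_l)+G(z_l)$, it follows that
$$
\frac{Q(z_{l+1})}{G(z_{l+1})}\le\frac12\,\frac{Q(z_l)}{G(z_l)}+\lambda,\qquad l<i .
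$$
Hence $Q(z_{i+2})\le Q(z_i)\le\max(K,2\lambda)G(z_i)$. Letting $z\to\infty$, the points $z_{i+2}$ provide a sequence $x_j\to\infty$ satisfying the first two inequalities of (B), with $r=4\lambda^2$. If, for some $\lambda$, the ratio $|M(x_j)|/Q(x_j)$ has a bounded subsequence, then (A) holds along it, because $G(x_j/r)-G(x_j)\ge G(x_j/r)/2$. Otherwise (B) holds. $\square$

\subsection*{Proof of Lemma \ref{drift}}
Fix $\lambda$, and write $x=x_j$, $n=\lceil\sqrt\lambda/G(x/r)\rceil$ and $y_i=X_i/x$. Limits are taken as $j\to\infty$. We have $r^{-2}G(x/r)\le Q(x)\le c^{-1}G(x/r)$. So $nQ(x)$ is bounded away from $0$ and $\infty$, and $n|M(x)|\to\infty$.

The event $H=\{\max_i|y_i|\le1\}$ has probability at least $1-\lambda^{-1/2}-o(1)$. The truncated variables $y_iI(|y_i|\le1)$ have a sum with mean $nM(x)$ and variance at most $nQ(x)$, and their sum of squares has mean at most $nQ(x)$. Therefore, on $H$, we have $\sum y_i^2=O_P(1)$ and $|T_n|\to\infty$ in probability.

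Let $J$ be the number of $i$ with $|y_i|>1/r$. It converges in distribution to a Poisson variable $J_\lambda$ with mean $\sqrt\lambda$. Put $\bar y^*=n^{-1}\sum w_iy_i$. The denominator of $T_n^*$ in (\ref{form}) equals $(\sum w_i(y_i-\bar y^*)^2)^{1/2}$. It is at least $1/(2r)$ if $|\bar y^*|\le1/(2r)$ and one of these $J$ indices is drawn. None of them is drawn with probability $(1-J/n)^n\le e^{-J}$. Further, $E^*(\bar y^*)^2\le n^{-1}\sum y_i^2$, and the numerator of $T_n^*$ has conditional mean $0$ and variance at most $\sum y_i^2$. By Chebyshev's inequality, on $H$,
$$
p_{2,n}\le e^{-J}+4r^2\Big(\frac1n+\frac1{T_n^2}\Big)\sum y_i^2=e^{-J}+o_P(1).
$$
Now (\ref{pe}) and (\ref{pp}) give $\limsup_ne_{s,n}(\alpha)\ge P(2e^{-J_\lambda}<\alpha)-\lambda^{-1/2}$. The right-hand side tends to $1$ as $\lambda\to\infty$. $\square$

\subsection*{Proof of Theorem \ref{three}}
Suppose that $X\in DAN$ and $EX\ne0$. Since $E|X|<\infty$, we have $S_n^2/n\to0$ almost surely, so $|T_n|\to\infty$. By (\ref{ms}), $p_{2,n}\to0$ in probability, and (i) holds.

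Let now $X\notin DAN$, and apply Lemma \ref{scales}. If $G$ is slowly varying, then by Darling's theorem (\cite{Da}, see also \cite{MR}) $\sum|X_i|/\max|X_i|\to1$ in probability. Taking $a$ to be an observation of largest modulus, we see that for every $\ep$, (\ref{config}) holds with $k=1$ with probability tending to $1$. Lemma \ref{outliers} then gives (ii). Under (B), Lemma \ref{drift} gives (i).

It remains to deduce (iii) from (A). Fix $k$, and take $\eta$ and $K$ from Lemma \ref{outliers}. The set $\{t:x_j/r<|t|\le x_j\}$ is covered by a bounded number of intervals $\{t:t/a\in[1-\eta,1]\}$ with $x_j/r\le|a|\le x_j$. So there are $c'>0$ and numbers $a_j$ of this kind with
$$
\pi_j:=P(X/a_j\in[1-\eta,1])\ge c'\big(Q(x_j)+|M(x_j)|\big).
$$
Here $0<\pi_j\to0$. For $0<\ep<\eta$ and $0<\tau<1$, take $n=\lfloor\tau\ep^2/\pi_j\rfloor$ and $y_i=X_i/a_j$. Truncate at $x_j$ and use Markov's inequality. The probability that $y_{k+1},\ldots,y_n$ violate one of the last two conditions in (\ref{config}) is at most
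$$
nG(x_j)+\frac{r^2nQ(x_j)}{\ep^2}+\frac{r^2\big(nQ(x_j)+n^2M(x_j)^2\big)}{\eta^2}\le K'\tau,
$$
where $K'$ does not depend on $j$, $\ep$ or $\tau$. Fix $\tau$ so that $K'\tau\le1/2$.

Since $\ep<1-\eta$, different choices of the $k$ large observations in (\ref{config}) give disjoint events. Thus (\ref{config}) holds after relabelling with probability at least
$$
\frac12\binom nk\pi_j^k\ \longrightarrow\ \frac{\tau^k\ep^{2k}}{2\,k!}\qquad(j\to\infty).
$$
Lemma \ref{outliers} with $\ep=\eta/\log(K/\delta)$ now yields (iii). $\square$

\subsection*{Proof of Theorem \ref{main}}
Under (a), $T_n$ is asymptotically standard normal and (\ref{ms}) holds. Hence $U_n=\Phi(T_n)+o_P(1)$ and $p_{s,n}=2(1-\Phi(|T_n|))+o_P(1)$ are asymptotically uniform. This gives (b), (c), (d) and the final assertion. Clearly (b) implies (c) with $s=1$.

Each of (c) and (d) implies that $e_{s,n}(\alpha)\to\alpha$ throughout a neighborhood of some $\alpha_{s,k}$. By (\ref{pe}), this excludes (i) and (ii) of Theorem \ref{three}. It also gives, for small $\delta$,
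$$
P(|p_{s,n}-\alpha_{s,k}|\le\delta)\le e_{s,n}(\alpha_{s,k}+2\delta)-e_{s,n}(\alpha_{s,k}-2\delta)\to4\delta,
$$
which excludes (iii). Therefore (a) holds. $\square$

\subsection*{Proof of Theorem \ref{sizes}}
Statement (b) says that $U_n$ is asymptotically uniform.

Let first $\theta=\infty$. Bentkus and G\"otze \cite{BG} proved that the Kolmogorov distance between $\Phi$ and the law of the $t$-statistic of $m$ i.i.d. copies of a centered variable $\xi$ is at most an absolute constant times $m^{-1/2}E|\xi|^3/(E\xi^2)^{3/2}$. On $\{S_n>0\}$, whose probability tends to $1$, this moment ratio for the centered empirical distribution is at most $\max_i|X_i-\bar X_n|/S_n\le\sqrt n$. On the same event $P^*(S^*=0)\le(1-1/n)^{m_n-1}\to0$, so the convention for a vanishing denominator does not matter. Thus (\ref{ms}) holds for every $X$, and $U_n=\Phi(T_n)+o_P(1)$. The assertion follows from \cite{GGM}.

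Let now $\theta<\infty$. That (a) implies (b) follows as before. For the converse we repeat the proof of Theorem \ref{three} with $k=1$ and the following changes. In the formula (\ref{form}) for $T_n^*$, $w_i-1$ becomes $w_i-m_n/n$ and $n^{-1}$ becomes $m_n^{-1}$. The last exponent in (\ref{mgf}) acquires the bounded factor $m_n/n$. In Lemma \ref{outliers}, $N$ is asymptotically Poisson with mean $\theta$, and the limits of $T$ and $T^*$ are $1$ and $(N-\theta)/\sqrt N$. By the assumption on $\theta$, these differ for every integer $N\ge0$. So, with constants depending on $\theta$, (\ref{config}) puts $U_n$ within $Ke^{-\eta/\ep}$ of $u_\theta$ or $1-u_\theta$, where
$$
u_\theta=\sum_{j\ge0:\ j-\sqrt j<\theta}e^{-\theta}\theta^j/j!\,.
$$
In Lemma \ref{drift}, the variance bound for the numerator acquires the factor $m_n/n$, and $e^{-J}$ becomes $e^{-Jm_n/n}$. Lemma \ref{scales} and the estimates for the probability of (\ref{config}) do not involve the weights. Hence, if (a) fails, one of (i)--(iii) holds for $s=k=1$, with $2\min(u_\theta,1-u_\theta)$ in place of $\alpha_{1,1}$. Each of them contradicts the asymptotic uniformity of $U_n$. $\square$

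\subsection*{Proof of Theorem \ref{under}}
The function $G$ is regularly varying with index $-\gamma$, the limits $c_\pm=\lim P(\pm X>x)/G(x)$ exist, and $Q\sim2G/(2-\gamma)$. Choose $a_n$ with $nG(a_n)\to1$, and let $\nu(dy)=\gamma c_\pm|y|^{-1-\gamma}dy$ on $\pm y>0$.

The case $\gamma=1$ needs a preliminary reduction. If $M/G$ is unbounded at infinity, then (B) holds with $r=2\lambda$, and Lemma \ref{drift} finishes the proof. Suppose that $M/G$ is bounded. Since $EX=0$,
$$
-xM(x)=(c_+-c_-+o(1))\Big(xG(x)+\int_x^\infty G(y)\,dy\Big),
$$
and $\int_x^\infty G(y)\,dy/(xG(x))\to\infty$ by \cite[Proposition 1.5.9b]{BGT}. Hence $c_+=c_-$. In this case we restrict $n$ to a subsequence along which $nM(a_n)$ has a finite limit $d$. For $\gamma>1$ no subsequence is needed.

By Karamata's theorem, for every bounded $C^2$ function $g$ with $g(0)=0$,
\begin{equation}\label{L}
nEg(X/a_n)\to\LL[g]:=
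\begin{cases}
\int(g(y)-g'(0)y)\,\nu(dy),&\gamma>1,\\[2pt]
d\,g'(0)+\int(g(y)-g'(0)yI(|y|\le1))\,\nu(dy),&\gamma=1 .
\end{cases}
\end{equation}
In both cases $\LL[g(b\,\cdot)]=b^\gamma\LL[g]$ for $b>0$, and $\LL[g]\ge0$ when $g\ge0$. Define
$$
\Lambda(p,q)=\LL[e^{py-qy^2}-1],\qquad q>0 .
$$
This function is entire in $p$, and
\begin{equation}\label{hom}
\Lambda(0,q)<0,\qquad\Lambda_{pp}=-\Lambda_q>0,\qquad\Lambda(bp,b^2q)=b^\gamma\Lambda(p,q).
\end{equation}
Differentiating the last identity at $b=1$ gives $2q\Lambda_{pp}=p\Lambda_p-\gamma\Lambda$, and hence
\begin{equation}\label{ode}
2q\,\partial_p^{k+2}\Lambda=p\,\partial_p^{k+1}\Lambda+(k-\gamma)\,\partial_p^k\Lambda,\qquad k\ge0 .
\end{equation}
We shall bound $P^*(T_n^*\ge T_n)$ from above. By (\ref{pp}) we are free to replace $X$ by $-X$ first. The following lemma is proved after the theorem.

\begin{lemma}\label{key}
After replacing $X$ by $-X$ if necessary, there is $\sigma>0$ such that, with $q_0=1/(2\sigma)$,
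$$
\Lambda(1,q_0)=0,\qquad A:=\Lambda_p(1,q_0)>0,\qquad\Lambda_{pp}(1,q_0)=\sigma A,
$$
and such that for every $\rho\ge0$ there are $p,q>0$ with
\begin{equation}\label{gap}
p(1+\rho)-q\sigma\rho^2-\Lambda(1+p,q_0+q)/A>1/2 .
\end{equation}
\end{lemma}

\emph{Step 1: a finite cover by half-planes.} Put
$$
\ell_{p,q}(u,v)=pu-q\sigma v-\Lambda(1+p,q_0+q)/A,
$$
$$
\mathcal R_\eta=\big\{(u,v):v\ge0,\ u\ge(1-\eta)\big(1+\sqrt{(v-\eta)^+}\big)\big\},\qquad0\le\eta<1 .
$$
Choose $u_0>1$ with $\ell_{1,0}\ge1$ on $\{u\ge u_0\}$. By (\ref{gap}) with $\rho=\sqrt v$, the open half-planes $\{\ell_{p,q}>1/2\}$, $p,q>0$, cover $\mathcal R_0$. The sets $\mathcal R_\eta\cap\{u\le u_0\}$ are compact and decrease to $\mathcal R_0\cap\{u\le u_0\}$ as $\eta\downarrow0$. So there are a finite set $\mathcal P$ of pairs $(p,q)$, containing $(1,0)$, and numbers $\kappa,\eta>0$ such that
\begin{equation}\label{cover}
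\max_{(p,q)\in\mathcal P}\ell_{p,q}>\tfrac12+3\kappa\quad\text{on }\mathcal R_\eta\cup\{u\ge u_0\}.
\end{equation}

\emph{Step 2: the tilted samples.} Let $t\ge1$, $Y_i=(t/A)^{1/\gamma}X_i/a_n$ and $f(y)=e^{y-q_0y^2}$. Define $\tilde P$ by $d\tilde P/dP=\prod_{i\le n}(f(Y_i)/Ef(Y_1))$. By (\ref{L}) and $\Lambda(1,q_0)=0$, we have $(Ef(Y_1))^n\to1$.

Let $g$ be one of the finitely many functions $y$, $y^2$ and $e^{py-qy^2}-1$, $(p,q)\in\mathcal P$. Then (\ref{L}) applies to $gf$ and to $g^2f$. Under $\tilde P$, the variance of $t^{-1}\sum g(Y_i)$ therefore has upper limit $O(1/t)$ as $n\to\infty$. Its mean converges to $\LL[gf]/A$, which equals, respectively,
$$
1,\qquad\sigma,\qquad\Lambda(1+p,q_0+q)/A .
$$
Let $H_n$ be the event that each of these normalized sums is within $\eta'$ of its limiting mean. Here $\eta'\in(0,\kappa)$ is small enough in terms of $\eta$, $\kappa$ and $\sigma$. By Chebyshev's inequality, $\tilde P(H_n)\ge1/2$ for $t\ge t_0$ and $n\ge n_0(t)$. On $H_n$ we have $\sum(Y_i-q_0Y_i^2)\le t(1/2+\kappa)$. Consequently, for large $n$,
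\begin{equation}\label{lower}
P(H_n)\ge\tfrac14e^{-t(1/2+\kappa)}.
\end{equation}

\emph{Step 3: their bootstrap $p$-values.} Fix a sample in $H_n$, and put $u^*=t^{-1}\sum w_iY_i$ and $v^*=(\sigma t)^{-1}\sum w_iY_i^2$. We have $T_n\ge\sum Y_i/(\sum Y_i^2)^{1/2}>0$. By (\ref{form}), $T_n^*\ge T_n$ implies
$$
u^*\ge(1-\eta')\left(1+\sqrt{\frac{\sigma v^*-tu^{*2}/n}{\sigma+\eta'}}\right).
$$
If $n\ge tu_0^2/(\sigma\eta)$, it follows that $u^*\ge u_0$ or $(u^*,v^*)\in\mathcal R_\eta$. By (\ref{mgf}) and the definition of $H_n$, $E^*\exp(t\,\ell_{p,q}(u^*,v^*))\le e^{t\eta'}$ for each $(p,q)\in\mathcal P$. So (\ref{cover}) and Markov's inequality give
$$
P^*(T_n^*\ge T_n)\le|\mathcal P|\,e^{-t(1/2+2\kappa)}\quad\text{on }H_n .
$$

For small $\alpha$, choose $t\ge t_0$ so that the right-hand side equals $\alpha/4$. Then $p_{1,n}<\alpha$ on $H_n$. By (\ref{pe}) and (\ref{lower}), for all large $n$ under consideration,
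$$
e_{1,n}(\alpha)\ge\frac14\Big(\frac{\alpha}{4|\mathcal P|}\Big)^{(1+2\kappa)/(1+4\kappa)}.
$$
The theorem follows with any $\delta<2\kappa/(1+4\kappa)$. $\square$

\subsection*{Proof of Lemma \ref{key}}
Put $h=2-\gamma\in(0,1]$, $\bar\sigma=1+0.74h$ and $\bar q=1/(2\bar\sigma)$. Put also
$$\omega=\gamma\bar\sigma/2=1+0.24h-0.37h^2\ge0.87 .$$
By (\ref{ode}) at $p=0$, the Taylor coefficients of $\Lambda(\cdot,\bar q)$ of positive even order are positive. Keeping the orders $0,2,4,6$, we get
\begin{align*}
\frac{\Lambda(1,\bar q)+\Lambda(-1,\bar q)}{2|\Lambda(0,\bar q)|}
&\ge-1+\omega+\omega h\Big(\frac{\bar\sigma}{12}+\frac{(2+h)\bar\sigma^2}{360}\Big)\\
&\ge h(0.24-0.37h+0.077\bar\sigma)\ \ge\ h(0.317-0.314h)>0 .
\end{align*}
Changing the sign of $X$ changes that of $p$, so we may assume $\Lambda(1,\bar q)>0$. Then $\Lambda(p_0,\bar q)=0$ for some $p_0\in(0,1)$. Put $\sigma=p_0^2\bar\sigma$, so that
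\begin{equation}\label{sig}
\sigma<1+0.74h .
\end{equation}
By (\ref{hom}), $\Lambda(1,q_0)=0$. By (\ref{ode}), $\Lambda_{pp}(1,q_0)=\sigma A$, whence $A>0$. We verify (\ref{gap}) in three ranges of $\rho$.

\medskip
\emph{The range $0\le\rho<1$.} Take $p=1$ and $q=3q_0$. By (\ref{hom}), $\Lambda(2,4q_0)=0$. The left-hand side of (\ref{gap}) is
$$1+\rho-\tfrac32\rho^2=\tfrac12+\tfrac12(1-\rho)(1+3\rho)>\tfrac12 .$$

\emph{The range $1\le\rho\le11/7$.} Take $p=1$ and $q=7q_0/9$. The concave function $1+\rho-7\rho^2/18$ equals $29/18$ at both ends of the range. Also, $\Lambda(2,16q_0/9)=(4/3)^\gamma\Lambda(3/2,q_0)$. It therefore suffices to prove
\begin{equation}\label{mid}
\Lambda(3/2,q_0)/A<\tfrac{10}9(3/4)^\gamma=\tfrac58(4/3)^h .
\end{equation}
The left-hand side is $\sum_{k\ge0}b_k$, where $b_k=\partial_p^k\Lambda(1,q_0)/(2^kk!A)$. By (\ref{ode}),
$$
b_0=0,\qquad b_1=\frac12,\qquad b_{k+2}=\sigma\Big(\frac{b_{k+1}}{2(k+2)}+\frac{(k-\gamma)b_k}{4(k+1)(k+2)}\Big).
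$$
Using $\sigma\le1+3h/4\le7/4$, we find
\begin{align*}
b_2&=\frac\sigma8\le\frac18+\frac{3h}{32},\\
b_3&=\frac{\sigma(\sigma-1+h)}{48}\le\frac{7h}{192}+\frac{7h^2}{256}\le0.064h,\\
b_4&=\frac{\sigma^2(\sigma-1+2h)}{384}\le0.022h .
\end{align*}
For $k\ge3$ we have $0<(k-\gamma)/((k+1)(k+2))\le1/10$. So the positive parts satisfy $b_{k+2}^+\le\frac7{40}b_{k+1}^++\frac7{160}b_k^+$. Summing over $k\ge3$ gives
$$
\frac{125}{160}\sum_{k\ge4}b_k^+\le b_4^++\frac7{160}b_3^+,\qquad\text{and so}\qquad\sum_{k\ge4}b_k^+\le0.032h .
$$
Altogether $\sum b_k\le\frac58+0.163h+0.028h^2$. On the other hand, the exponential series gives $\frac58(4/3)^h\ge\frac58+0.179h+0.025h^2$. As $0<h\le1$, this proves (\ref{mid}).

\medskip
\emph{The range $\rho\ge11/7$.} We use the inequality
\begin{equation}\label{elem}
e^{z-z^2/8}\le1+z+\tfrac25z^2,\qquad z\in\mathbb R .
\end{equation}
To prove it, note that the right-hand side is positive and that $\log(1+z+\frac25z^2)-z+z^2/8$ has derivative $z(1-z)(1-2z)/(20+20z+8z^2)$. The minimum of this function is thus attained at $0$ or at $1$, where its values are $0$ and $\log2.4-7/8=0.0004\ldots>0$.

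Take $q=p^2/8$, and recall that $f(y)=e^{y-q_0y^2}$ satisfies $\LL[f-1]=0$. By (\ref{elem}),
$$
\Lambda(1+p,q_0+q)=\LL\big[(e^{py-p^2y^2/8}-1)f\big]\le pA+\tfrac25p^2\sigma A .
$$
So the left-hand side of (\ref{gap}) is at least $p\rho-p^2\sigma(5\rho^2+16)/40$. With $p=20\rho/(\sigma(5\rho^2+16))$, and by (\ref{sig}), this equals
$$
\frac{10\rho^2}{\sigma(5\rho^2+16)}\ge\frac{1210}{1389\,\sigma}>\frac{0.87}{1.74}=\frac12 .\qquad\square
$$

\subsection*{Proof of Theorem \ref{mc}}
By Theorem \ref{main}, (a) holds if and only if $U_n$ is asymptotically uniform.

The probability in (e) equals $EU_n^B$, so (a) implies (e). Conversely, suppose that (e) holds for $B\ge B_0$, and let $\pi$ be a subsequential limit law of $U_n$. The measures $u^{B_0}\pi(du)$ and $u^{B_0}du$ on $[0,1]$ have the same moments. Hence $\pi$ agrees with Lebesgue measure on $(0,1]$, and so it is uniform.

Let $\hat U_n$ be the proportion of $b\le B_n$ with $T_n^*(b)<T_n$. Then $\{T_n\le C_u^{(B_n)}\}=\{\hat U_n<u\}$ and $E(\hat U_n-U_n)^2\le1/(4B_n)$. Thus (f) is equivalent to (a). By bounded convergence, (g) implies (f).

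Finally, under (a) we have $\hat U_n=\Phi(T_n)+o_P(1)$. The symmetric difference of $\{\hat U_n<u\}$ and $\{\Phi(T_n)<u\}$ then has probability tending to $0$, so its $P_{X|w}$-probability tends to $0$ in probability. The second event is independent of the weights, and its probability tends to $u$. This proves (g). $\square$

\end{document}
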